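# Primal and dual values of linear programs in measure spaces with rational data on intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programming in measure spaces (LPM) on two compact intervals, together with its dual in continuous functions. For real-analytic data and a finite primal value, either every feasible measure meets all constraints with equality, or there is an exact dual involving one measure and finitely many derivatives of point masses. For data that are pole-free rational functions over $\mathbb Q$, we determine all finite pairs $\alpha\ge\beta$ of primal and dual values. Such a pair occurs if and only if $\alpha$ is upper semicomputable and $\beta$ is a $\Sigma^1_1$ number, or $\alpha$ is a $\Pi_2$ number and $\beta$ is lower semicomputable. The absence of a duality gap for these programs is $\Sigma^1_1$-complete, and in one rational family the parameters with no gap form a non-Borel set.

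**Key words:** computability, duality gap, general capacity problem, linear programming in measure spaces

## 1. Introduction

Let $X=Y=[-1,1]$. Write $M^+$ and $C^+$ for the cones of nonnegative finite measures and nonnegative continuous functions, and identify a function $g$ with the measure $g\,dy$. Given continuous $\phi(x,y)$, $h(x)$ and $f(y)$, put
$$\phi\mu(y):=\int\phi(x,y)\,d\mu(x),\qquad \phi^*\kappa(x):=\int\phi(x,y)\,d\kappa(y).$$
We consider the problems
$$\begin{array}{lll}
\text{LPM:}&\text{minimize }\int h\,d\mu&\text{subject to }\mu\in M^+(X),\ \phi\mu\ge f;\\[2pt]
\text{DLPM:}&\text{maximize }\int fg\,dy&\text{subject to }g\in C^+(Y),\ \phi^*g\le h;\\[2pt]
\text{MDLPM:}&\text{maximize }\int f\,d\kappa&\text{subject to }\kappa\in M^+(Y),\ \phi^*\kappa\le h.
\end{array}$$
Their values satisfy $V(\mathrm{LPM})\ge V(\mathrm{MDLPM})\ge V(\mathrm{DLPM})$. A *duality gap* means $V(\mathrm{LPM})>V(\mathrm{DLPM})$.

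In [10], Kretschmer (1961) developed duality for programs in paired spaces. Lai and Wu (1992, 1994) [11, 12] studied the general capacity problem and its version with measure-valued constraints. In [16], Wen and Wu (2004) paired that version with a dual in continuous functions. Their pair is LPM and DLPM above when the reference measure is Lebesgue measure and the right-hand side has a continuous density. They obtained sufficient conditions for a zero gap, and algorithms that converge under strict feasibility or boundedness assumptions. Halaseh, Magron and Skomra (2026) [7] study strict feasibility and dual attainment for the related generalized moment problem.

Two questions remain. Can the absence of a gap be characterized by a checkable condition? Can the values be computed without a constraint qualification? Polynomial data involve only finitely many moments, so Tarski's decision procedure answers both questions for them. We answer both for *rational programs*, in which $\phi,h,f$ are quotients of polynomials over $\mathbb Q$ whose denominators do not vanish on the domain. Gross (1957) [6] showed that a rational game can have the Cantor distribution as its only optimal strategy, and Glicksberg and Gross (1952) [5] realized arbitrary optimal sets with continuous payoffs. Games with continuous payoffs have no gap, so those results do not address our first question.

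Our answer uses four classes of real numbers [14, 17].

- A number is *upper* (*lower*) *semicomputable* if it is the infimum (supremum) of a computable sequence of rationals.
- A *$\Pi_2$ number* has the form $\inf_k\sup_n q(k,n)$ with $q$ computable and rational. Equivalently, it is the upper limit of a computable sequence of rationals.
- A number $\beta$ is a *$\Sigma^1_1$ number* if $\{r\in\mathbb Q:r<\beta\}$ is $\Sigma^1_1$. Equivalently, there are uniformly computable trees $\mathcal T_r\subseteq\mathbb N^{<\mathbb N}$ such that $\mathcal T_r$ has an infinite branch exactly when $r<\beta$.

Theorem 5.1 states that real numbers $\alpha\ge\beta$ are the values of LPM and DLPM for some rational program if and only if

**(A)** $\alpha$ is upper semicomputable and $\beta$ is a $\Sigma^1_1$ number, or

**(B)** $\alpha$ is a $\Pi_2$ number and $\beta$ is lower semicomputable.

Thus one of the two values can always be approached algorithmically from its feasible side, while the other need not be the limit of any computable sequence. The theorem also classifies the pairs for MDLPM. Theorem 5.2 shows that no Borel condition on the data characterizes a zero gap between LPM and DLPM, even for strictly feasible LPM. A precedent for describing a class of numbers by computability is the theorem of Hochman and Meyerovitch [8] on entropies of subshifts.

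Section 2 develops duality for analytic data, using the facial reduction idea of Borwein and Wolkowicz [3]. Section 3 derives an algorithm. Section 4 simulates countable linear programs by rational ones. Section 5 proves the main theorems, and Section 6 gives examples.

## 2. Conditions for the absence of a duality gap

The *transpose* of LPM is the program with data $-\phi(y,x)$, $-f$, $-h$. It is MDLPM with the sign of the objective reversed.

**LEMMA 2.1.** *Let the data be continuous.*

(i) *Suppose LPM is consistent and no nonzero $\mu\ge0$ has $\phi\mu\ge0$. Then $\phi^*g<0$ on $X$ for some $g\in C^+(Y)$, and there is no duality gap.*

(ii) *Suppose MDLPM is consistent and no nonzero $\kappa\ge0$ has $\phi^*\kappa\le0$. Then $\phi\bar\mu>0$ on $Y$ for some $\bar\mu\ge0$, and $V(\mathrm{LPM})=V(\mathrm{MDLPM})$.*

*Proof.* Strictly separate the compact convex set $\{\phi\mu:\mu\ge0,\ \|\mu\|=1\}$ from $C^+(Y)$. This gives $\kappa\ge0$ with $\phi^*\kappa<0$. Approximating $\kappa$ weakly by continuous densities gives $g$. A large multiple of $g$ satisfies the dual constraint strictly, and $V(\mathrm{DLPM})$ is finite by weak duality. Under these two conditions there is no gap [16, Theorem 2.2]. Part (ii) follows from (i) for the transpose and weak duality. ∎

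For the rest of this section the data are real-analytic on neighbourhoods of their domains. Put $s_\mu:=\phi\mu-f$. Call LPM *rigid* if $s_\mu\equiv0$ for every feasible $\mu$. Call DLPM *rigid* if $\phi^*g\equiv h$ for every feasible $g$, and likewise for MDLPM.

Let $q$ be a product of factors $1\pm y$ and $(y-y_0)^2$ with $|y_0|<1$. Every analytic $u$ on $Y$ can be written uniquely as $u=q\,Qu+Ru$, where $Ru$ is a polynomial of degree less than $\deg q$. The coefficients of $Ru$ are combinations of derivatives of $u$ at the zeros of $q$, and $Qu$ is a divided difference of $u$. Hence $\tilde\phi(x,\cdot):=Q\phi(x,\cdot)$ is jointly continuous. Put $\tilde f:=Qf$.

A *reduction* is a pair $(X_0,q)$, where $X_0$ is $X$ or a finite subset of $X$, such that every feasible $\mu$ is concentrated on $X_0$ and has $Rs_\mu=0$. The condition $Rs_\mu=0$ is a finite system $\int\Psi\,d\mu=b$ with $\Psi:X\to\mathbb R^m$ analytic. When LPM is consistent, we delete redundant equations so that the components of $\Psi$ are linearly independent on $X_0$. The feasible set is then $\{\mu\in G:Qs_\mu\ge0\}$, where
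$$G:=\Big\{\mu\in M^+(X_0):\int\Psi\,d\mu=b\Big\}.$$

We use three facts from computable analysis [15]. Mass-bounded sets of nonnegative measures defined by a computable list of weak inequalities between computable functions are effectively compact. A computable function that is constant on a nonempty effectively compact set takes a computable value there. Isolated zeros of computable functions are computable.

Also, a nonempty effectively compact convex set in $\mathbb R^m$ contains a computable point [13]. Indeed, its first projection either contains a rational or is a single computable point. Fix that coordinate and continue.

**LEMMA 2.2.** *If LPM is consistent and not rigid, there is a reduction such that*

(a) *$b$ is an interior point of $\{\int\Psi\,d\mu:\mu\in M^+(X_0)\}$;*

(b) *some feasible $\mu$ has $Qs_\mu>0$ on $Y$.*

*For a rational program, the zeros of $q$, and the points of $X_0$ if it is finite, can be taken computable.*

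*Proof.* For a rational program, admit only reductions with computable points. The pair $(X,1)$ is a reduction. Fix a feasible $\mu_0$ with $s_{\mu_0}\not\equiv0$. Its slack has finitely many zeros, counted with multiplicity, and this bounds $\deg q$. Choose a reduction with $\deg q$ maximal and then with $X_0$ minimal.

Suppose (a) fails. Then some $c\ne0$ satisfies $c\cdot\Psi\ge0$ on $X_0$ and $c\cdot b=0$. Every feasible measure is concentrated on the zeros of $c\cdot\Psi$ in $X_0$, which form a finite proper subset of $X_0$.

In the rational case with $X_0=X$, we must check that these zeros can be taken computable. The vectors $c$ as above with $\int_Xc\cdot\Psi\,dx=1$ form a nonempty effectively compact convex set. So we may take $c$ computable, and then the zeros are computable. In every case minimality is contradicted, which proves (a).

Property (a) gives the following multiplier rule for $a\in C(X_0)$:
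$$\int a\,d\mu\le\gamma\ \text{ on }G\quad\Longrightarrow\quad a\le c\cdot\Psi\text{ on }X_0\ \text{ and }\ c\cdot b\le\gamma\ \text{ for some }c.\tag{1}$$
To see this, take for $c$ a supergradient at $b$ of the concave, positively homogeneous function $b'\mapsto\sup\{\int a\,d\mu:\mu\in M^+(X_0),\ \int\Psi\,d\mu=b'\}$.

Suppose (b) fails. Separate $\{Qs_\mu:\mu\in G\}$ from the open cone of positive functions and apply (1). We obtain a probability measure $\kappa$ and a vector $c$ with
$$\tilde\phi^*\kappa\le c\cdot\Psi\ \text{ on }X_0,\qquad c\cdot b\le\int\tilde f\,d\kappa.\tag{2}$$
For every solution of (2) and every feasible $\mu$ we have $\int Qs_\mu\,d\kappa\le0$. Thus $Qs_\mu$ vanishes on $\operatorname{supp}\kappa$. In particular, all such $\kappa$ are supported in the finite zero set of $Qs_{\mu_0}$. Let $y_0$ be an atom of one of them.

In the rational case $y_0$ is computable. Choose a computable continuous $\theta\ge0$ that is positive at $y_0$ and vanishes at the other zeros of $Qs_{\mu_0}$. For a small rational $\varepsilon>0$, the solutions of (2) with $\|\kappa\|=1$, $|c|\le1/\varepsilon$ and $\int\theta\,d\kappa\ge\varepsilon$ form a nonempty effectively compact set. On this set $\int y\theta\,d\kappa/\int\theta\,d\kappa$ equals $y_0$.

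For every feasible $\mu$, the function $Qs_\mu$ is nonnegative, analytic and zero at $y_0$. So we can multiply $q$ by $(y-y_0)^2$, or by $1\pm y$ if $y_0$ is an endpoint. This contradicts maximality. ∎

**THEOREM 2.3.** *Let the data be analytic.*

(i) *If LPM and DLPM are both consistent and rigid, every feasible solution is optimal and there is no gap. The same holds with MDLPM in place of DLPM.*

(ii) *Suppose LPM has a finite value and is not rigid, and take $(X_0,q)$ from Lemma 2.2. Then*
$$V(\mathrm{LPM})=\max\{\Lambda(f):\Lambda(\phi(x,\cdot))\le h(x)\text{ for all }x\in X_0\}.$$
*Here $\Lambda(u)=\int Qu\,d\kappa+\Lambda_0(Ru)$, with $\kappa\in M^+(Y)$ and $\Lambda_0$ an arbitrary linear functional.*

(iii) *If DLPM is not rigid and has a nonzero feasible solution, then $V(\mathrm{DLPM})=V(\mathrm{MDLPM})$.*

*Proof.* (i) For feasible $\mu$ and $g$, we have $\int h\,d\mu=\int\phi^*g\,d\mu=\int g\,\phi\mu\,dy=\int fg\,dy$. The same computation applies to $\kappa$.

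(ii) Feasible measures have $\Lambda(s_\mu)\ge0$, which gives weak duality. By Lemma 2.2(b) and Slater's multiplier theorem, there is $\kappa\ge0$ with
$$\int h\,d\mu-\int Qs_\mu\,d\kappa\ge V(\mathrm{LPM})\quad\text{on }G.$$
Apply (1) to $a=\tilde\phi^*\kappa-h$. The vector $-c$ defines $\Lambda_0$, and the resulting $\Lambda$ is feasible with $\Lambda(f)\ge V(\mathrm{LPM})$.

(iii) Averaging gives a feasible $g_0\ne0$ with $\phi^*g_0\not\equiv h$. Apply Lemma 2.2 to the transpose. Since $g_0\,dy$ is not finitely supported, $X_0$ is the whole interval.

By (b), every feasible measure is a weak limit of feasible measures $\kappa$ that have positive reduced slack and satisfy $\kappa\ge\varepsilon g_0\,dy$ for some $\varepsilon>0$. Approximate $\kappa-\varepsilon g_0\,dy$ weakly by nonnegative continuous densities, and add back $\varepsilon g_0$.

The analytic components of $\Psi$ remain independent on a closed subinterval where $g_0>0$. Hence the small error in the $m$ equations can be removed by a small combination of $m$ fixed continuous functions supported there. The reduced slacks converge uniformly. So the corrected densities are eventually feasible, and their objective values tend to that of $\kappa$. ∎

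**COROLLARY 2.4.** *Let the data be analytic, and let $\phi\bar\mu>0$ on $Y$ for some $\bar\mu\ge0$. If DLPM has a feasible $g\ne0$ with $\phi^*g\not\equiv h$, there is no duality gap.*

*Proof.* The existence of $\bar\mu$ excludes a nonzero $\kappa\ge0$ with $\phi^*\kappa\le0$. Combine Lemma 2.1(ii) and Theorem 2.3(iii). ∎

## 3. An algorithm for non-rigid LPM

Consider a consistent rational program that is not rigid. Fix a computable reduction from Lemma 2.2. Also fix computable $x_1,\dots,x_m\in X_0$ such that $\Psi(x_1),\dots,\Psi(x_m)$ is a basis of $\mathbb R^m$. These finitely many constants are part of the algorithm, and we do not claim that they can be found uniformly from the data.

**Algorithm (1):**

*Step 1:* List all finitely supported measures with nonnegative rational weights. The atoms are rational points if $X_0=X$, and points of $X_0$ otherwise.

*Step 2:* Add to each listed measure the unique combination of $\delta_{x_1},\dots,\delta_{x_m}$ for which the sum $\mu$ satisfies $\int\Psi\,d\mu=b$.

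*Step 3:* In parallel for all these $\mu$, test whether $\mu(\{x_i\})>0$ for all $i$ and $\min_YQs_\mu>0$. Output $\mu$ when its test succeeds.

**THEOREM 3.1.** *Every output is feasible, and the infimum of the output costs is $V(\mathrm{LPM})$. In particular, a finite value of a non-rigid rational LPM is upper semicomputable.*

*Proof.* Feasibility is clear. Strict inequalities between computable numbers are confirmed in finite time.

By Lemma 2.2(a), some member of $G$ has atoms at all the $x_i$. Mixing a small proportion of it with the measure in (b) gives a feasible measure that passes the test. Mixing that measure with an arbitrary feasible one shows that the measures passing the test are weakly dense in the feasible set.

Approximate such a measure by listed ones, keeping the masses at the $x_i$ bounded below. (If $X_0=X$, choose the $x_i$ rational.) The corrections in Step 2 tend to zero, and the reduced slacks converge uniformly. So the corrected measures are eventually output, and their costs converge to the cost of the given measure. ∎

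## 4. Simulation of countable linear programs

Let $\mathbb N=\{0,1,\dots\}$. For $\eta\in\{0,1\}^{\mathbb N}$ put
$$\tau(\eta):=1+\sum_{k\ge0}(1+\eta_k)4^{-k-1}.$$
This map is a homeomorphism onto a Cantor set in $[4/3,5/3]$, and $\tau(0)=4/3$.

Suppose an algorithm with access to $\eta$ lists an infinite sequence of weak linear inequalities, each with rational coefficients and finitely many variables. Let $C_\eta$ be the set of $z\in[0,1]^{\mathbb N}$ with $z_0=1$ that satisfy them. For a set $C$ of sequences, write $C^1:=\{z_1:z\in C\}$.

**PROPOSITION 4.1.** *From the algorithm one can compute $\psi\in\mathbb Q(x,y,\tau)$, without poles on $[-1,1]^2\times[1,2]$, and $p_0,p_1,w\in\mathbb Q[x]$, with $w\ge0$ and $w\not\equiv0$, having the following properties. For $\tau=\tau(\eta)$, let*
$$\mathcal S:=\{\kappa\in M^+([-1,1]):\psi\kappa(y)\ge y\text{ for all }y\in[-1,1]\}.$$

(i) *No nonzero $\kappa\ge0$ has $\psi\kappa\ge0$. Every $\kappa\in\mathcal S$ satisfies $\psi\kappa(y)\equiv y$ and $\int p_0\,d\kappa=1$.*

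(ii) *The values of $\int p_1\,d\kappa$ on $\mathcal S$ form the set $C_\eta^1$.*

(iii) *The values at those $\kappa\in\mathcal S$ that have a continuous density form the set $(C_\eta\cap c_0)^1$.*

(iv) *The values at those $\kappa\in\mathcal S$ with $\int w^{-1}d\kappa<\infty$ form a set between $(C_\eta\cap\ell^1)^1$ and $(C_\eta\cap c_0)^1$.*

The proof has five steps. Step 2 combines the familiar encodings of computation by local rules [2] and by linear inequalities [4]. Step 5 uses Gross's device [6] of packing moment equations into a rational function that is odd in one variable.

*Proof.* **Step 1: short inequalities.** Call an inequality *short* if it has the form $z_a+z_b\ge z_c+z_d$ with distinct indices, where terms may be absent. Using $z_0=1$ and repeating indices, write the $k$th inequality as
$$\sum_{j\le n}z_{a_j}\ge\sum_{j\le n'}z_{b_j}.$$

Put $u_{i,0}:=z_i$. For $l\ge1$ introduce variables with $u_{i,l}=u'_{i,l}$ and $u_{i,l}+u'_{i,l}=u_{i,l-1}$, so that $u_{i,l}=2^{-l}z_i$. For the $k$th inequality choose $l\ge1$ with $2^l\ge2^k(n+n'+1)^2$. Introduce partial sums
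$$v_{k,0}=0,\qquad v_{k,j}=v_{k,j-1}+u_{a_j,l}\quad(1\le j\le n),$$
and similarly $v'_{k,j}$ for the right side. Set unused partial sums equal to zero. The inequality becomes $v_{k,n}\ge v'_{k,n'}$.

All conditions are now short, and the new variables lie in $[0,1]$ and are determined by $z$. The partial sums for a given $k$ total at most $2^{-k}$. So the enlarged sequence belongs to $c_0$, or to $\ell^1$, exactly when $z$ does. After renumbering with $z_0,z_1$ fixed, we may assume that all listed inequalities are short.

**Step 2: a finite system for arrays.** Put $\omega_i:=\lfloor2^i\tau\rfloor\bmod2$, so that $\omega_{2k+1}=\eta_k$. Take a deterministic one-tape Turing machine whose states are absorbed into its alphabet $\mathcal A$. Cell $0$ always holds $\#$. The next symbol in any other cell is a function $\Phi$ of the symbols in that cell and its two neighbours. The initial tape is $\#,*,\omega_0,\omega_1,\dots$, where $*$ is the head.

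The machine preserves its input and generates the short inequalities in turn. For each one, it marks cell $i+1$ with $+$ if $z_i$ is on the larger side, and with $-$ if $z_i$ is on the smaller side. It then moves to the right of all marks, enters a special state for one step, and erases the marks. Let $\mathcal A_+,\mathcal A_-,\mathcal A_!$ be the symbols carrying these marks and this state.

An *array* is a map $\mathbb N^2\to[0,\infty)$. Let $\delta$ be the indicator of $(0,0)$. Define $Ua(i,n):=a(i-1,n)$ and $Va(i,n):=a(i,n-1)$, with value zero at negative arguments. Consider the following system of arrays, in which $\theta$ is a multiple of $\delta$:
$$\begin{gathered}
e_1=\delta+Ue_1,\qquad e_2=\delta+Ve_2,\qquad e=e_1+Ve,\\
\omega\le e_1,\qquad z\le e_1,\qquad z=\delta+U\theta+U^2\bar z,\\
F_{abc}\le E_a,\qquad UF_{abc}\le E_b,\qquad U^2F_{abc}\le E_c,\qquad \sum F_{abc}=e,\\
E_d=E_d^0+UV\sum_{\Phi(a,b,c)=d}F_{abc},\\
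Z=Uz+VZ,\qquad Z=\sum_aZ_a,\qquad Z_a\le E_a,\\
P_\pm=UP_\pm+\sum_{a\in\mathcal A_\pm}Z_a,\qquad P_-+2\sum_{a\in\mathcal A_!}E_a\le P_++2e.
\end{gathered}\tag{3}$$
Here $E^0_\#=e_2$, $E^0_*=U\delta$, $E^0_1=U^2\omega$, $E^0_0=U^2e_1-U^2\omega$, and all other $E^0_d$ vanish.

Suppose $\omega(i,0)=\omega_i$ for all $i$, and write $z_i:=z(i,0)$. The first line makes $e_1$, $e_2$ and $e$ the indicators of $\{n=0\}$, $\{i=0\}$ and $\mathbb N^2$. The second gives $z_0=1$, $z_i\le1$ and $\theta=z_1\delta$.

By induction on $n$, $E_a(i,n)$ indicates that cell $i$ holds $a$ at time $n$. Indeed, once row $n$ of each $E_a$ is known, the third line forces $F_{abc}(i,n)$ to indicate the word in cells $i,i+1,i+2$. The fourth line then gives row $n+1$.

Next, $Z(i+1,n)=z_i$, and $P_\pm(i,n)$ is the sum of the variables marked $\pm$ up to cell $i$ at time $n$. Hence $P_\pm\le2$. The last inequality in (3) is automatic except at the special state, where it is the current short inequality.

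Therefore (3) has a solution with a given $z$ exactly when $z\in C_\eta$, and all arrays in that solution are at most $2$. By naming the shifted arrays as new unknowns, we reduce (3) to entrywise linear relations and relations $b=Ua$ or $b=Va$.

**Step 3: a finite system for functions.** Let $\chi(u)$ equal $1-2u^2$ for $|u|\le\frac12$, equal $2(1-|u|)^2$ for $\frac12\le|u|\le1$, and vanish elsewhere. This function is $C^1$, and $|\chi'(u)|=4\operatorname{dist}(u,\mathbb Z)$ on $[-1,1]$.

Replace each array by an unknown with the same name, now a nonnegative Radon measure on $\mathbb R$ supported in $[1,\infty)$. We use function notation in the variable $\ell$ and read relations as relations between distributions. Add unknowns $\sigma_0,\sigma_1,\sigma$, and impose the following for some scalar $\zeta\ge0$.

- **(F1)** $\delta=\zeta\chi(\ell-5)$; $\theta$ is a multiple of $\chi(\ell-5)$; and $\sigma_0=\zeta\operatorname{dist}(\ell,\mathbb Z)\mathbf 1_{[1,2]}$.
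- **(F2)** $\sigma_1(\ell)-\sigma_1(\ell-2)=\sigma_0(\ell)$ and $\sigma(\ell)=\sigma_1(\ell)+\sigma_1(\ell-1)$.
- **(F3)** $|a'|\le8\sigma$ for every unknown $a$ that replaces an array.
- **(F4)** All the entrywise linear relations hold.
- **(F5)** Each relation $b=Ua$ or $b=Va$ is replaced, respectively, by
$$|b(2\ell)-a(\ell)|+b(2\ell-1)\le40\sigma(\ell),$$
$$|b(3\ell)-a(\ell)|+b(3\ell-1)+b(3\ell-2)\le40\sigma(\ell).$$
- **(F6)** $\omega(\ell)\le8\sigma(\ell)+8\sigma_1(\tau\ell/5)$ and $e_1(\ell)-\omega(\ell)\le8\sigma(\ell)+8\sigma_1(\tau\ell/5-1)$.

Each inequality with an absolute value is two linear inequalities. We turn every linear inequality into an equation by adding a nonnegative slack unknown.

Let $\zeta=1$. Then $\sigma=\operatorname{dist}(\ell,\mathbb Z)$ on $[1,\infty)$. The function $\sigma_1$ equals $\sigma$ where $\lfloor\ell\rfloor$ is odd and vanishes elsewhere. By (F3), the unknowns replacing arrays are Lipschitz functions, so (F4)–(F6) hold pointwise.

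Given a solution, define arrays by $a(i,n):=a(5\cdot2^i3^n)$. Since $\sigma$ vanishes at integers, (F5) gives the shift relations, including their zero boundary values. At $\ell=5\cdot2^i$, (F6) gives $\omega(i,0)=\omega_i$. Hence
$$(z(5\cdot2^i))_{i\ge0}\in C_\eta,\qquad\theta=z(10)\,\chi(\ell-5).\tag{4}$$

Conversely, take a point of $C_\eta$ and its solution of (3), and put
$$a(\ell):=\sum_{i,n}a(i,n)\,\chi(\ell-5\cdot2^i3^n).\tag{5}$$
The bumps have disjoint supports, so (F3) and (F4) hold. The left sides in (F5) are $40$-Lipschitz and vanish on $\mathbb Z\cup(-\infty,1]$. Thus (F5) holds.

For (F6), note that the binary digits of $\tau$ after the point contain no three equal consecutive digits. Therefore $\operatorname{dist}(2^i\tau,\mathbb Z)\ge1/8$. Suppose $\omega_i=1$ and $\ell=5\cdot2^i+u$. If $|u|\le\frac12$, then
$$\sigma(\ell)+\sigma_1(\tau\ell/5)\ge|u|+\tfrac18-\tfrac13|u|\ge\tfrac18.$$
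If $\frac12\le|u|\le1$, then $\chi(u)\le\sigma(\ell)$. This proves the first inequality in (F6). The second follows in the same way at the indices with $\omega_i=0$.

All functions in this *standard solution*, including the slacks, are continuous and vanish on $(-\infty,1]$. They are bounded by a computable constant.

**Step 4: moment equations.** Represent an unknown $a$ by a measure $\rho_a\in M^+([0,1])$ whose restriction to $(0,1]$ is the image of $\ell^{-4}a(\ell)\,d\ell$ under $x=1/\ell$. An atom of $\rho_a$ at $0$ is allowed and does not affect $a$. For a standard solution we take $\rho_a=x^2a(1/x)\,dx$, whose density is continuous on $\mathbb R$.

A *moment equation* is a condition
$$\sum_k r_k(j)\int w_k(x)S_k(x)^j\,d\rho_{i_k}(x)=0\quad\text{for all }j\in\mathbb N.\tag{6}$$
Here the sum is finite, $r_k\in\mathbb Q[j]$, $0^0=1$, and $w_k,S_k\in\mathbb Q(x,\tau)$ have no poles for $x\ge0$ and $\tau\in[1,2]$.

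Let $\lambda>0$ and $\gamma\ge0$. Integrating $a(\lambda\ell-\gamma)$ and $a'(\ell)$ against $\ell^{-4}u(1/\ell)$ gives, respectively,
$$\int\frac{\lambda^3}{(1+\gamma x)^4}\,u\Big(\frac{\lambda x}{1+\gamma x}\Big)d\rho_a,\qquad\int(x^2u'+4xu)\,d\rho_a.$$
Taking $u=x^j$ turns each equation arising from (F2)–(F6) into a moment equation, and standard solutions satisfy it. Conversely, the moment equation extends by approximation to all $u\in C^1$. Taking $u$ with compact support in $(0,\infty)$ recovers the original relation.

For each fixed shape $a$ in (F1), the density $x^2a(1/x)$ is piecewise quadratic, with rational coefficients and nodes. Its $j$th moment, multiplied by $(j+1)(j+2)(j+3)$, is therefore a finite sum of terms $r(j)x_0^j$ with $x_0$ rational. So being a multiple of this shape is a moment equation, and the multiplier is a fixed rational multiple of the total mass. Linear equations between total masses are moment equations too. Thus (F1) is expressed by moment equations, with $\zeta$ proportional to $\|\rho_\delta\|$.

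Add two unknowns $\rho_*,\rho_{**}\in M^+([0,1])$ and two moment equations:
$$x^2\rho_*=\rho_z,\qquad\text{sum of the masses of all unknowns}=K_0\zeta.\tag{7}$$
Choose the integer $K_0$ so large that every standard solution extends, with $\rho_*=z(1/x)\,dx$ and with a continuous bump $\rho_{**}$ supplying the missing mass. We record three facts.

- If $\zeta=0$, all unknowns vanish.
- Let $\zeta=1$. If $\rho_*$ has a density continuous on $\mathbb R$, then $z(\ell)\to0$ as $\ell\to\infty$. The same holds if $\int x^{-2}d\rho_*<\infty$, because $z$ is then Lipschitz and integrable. In both cases the sequence in (4) lies in $c_0$.
- A standard solution arising from $C_\eta\cap c_0$ has all its densities continuous on $\mathbb R$. One arising from $C_\eta\cap\ell^1$ has $\int x^{-2}d\rho_*<\infty$.

**Step 5: one measure and one rational kernel.** Number the unknowns $\rho_1,\dots,\rho_N$. Put $L=2N+3$ and $D=4N+1$. Let $T_k$ be the Chebyshev polynomials, and define
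$$\Pi:=\tfrac L2(1+T_D):[-1,1]\to[0,L].$$
For $\kappa\in M^+([-1,1])$ and $0\le k\le2N$, let $\nu_k$ be the image under $\Pi$ of the signed measure $T_k\kappa$. Writing $\nu^{+c}$ for the translate of $\nu$ by $c$, impose
$$\nu_{N+i}=\nu_i^{+(L-1)}\quad(1\le i\le N),\qquad\nu_0=2\sum_{k=1}^{2N}\nu_k+\sum_{i=1}^N\nu_i^{+2i}.\tag{8}$$
Also impose all the equations of Step 4 with $\rho_i=\nu_i$.

Every $\nu_k$ is supported in $[0,L]$, so the first equation in (8) confines $\nu_i$ to $[0,1]$. In a neighbourhood of $[2i,2i+1]$, the second equation then reads $\nu_0=\nu_i^{+2i}$. Since $\nu_0\ge0$, we get $\nu_i\ge0$. Thus $\kappa$ yields a solution of Step 4, and $\|\kappa\|=5\sum_i\|\rho_i\|$.

If $\kappa$ has a continuous density, then $\nu_0$ has one on $(0,L)$, because $\Pi$ has no critical values there. Each $\rho_i$ then has a density continuous on $\mathbb R$.

Conversely, take a standard solution, and define $\nu_0,\dots,\nu_{2N}$ by $\nu_i=\rho_i$ and (8). Let $g_k$ be their densities. Give $\kappa$ the density
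$$\frac{|\Pi'(x)|}{D}\Big(g_0(\Pi(x))+2\sum_{k=1}^{2N}g_k(\Pi(x))\,T_k(x)\Big).$$
It is nonnegative because $g_0\ge2\sum_{k\ge1}g_k$, and it is continuous whenever all the $g_k$ are.

The fibre of $\Pi$ over a point of $(0,L)$ consists of $D$ points $\cos(t+2\pi l/D)$, $0\le l<D$. For $1\le k,k'\le2N$, the fibre average of $T_k$ is zero. The average of $2T_kT_{k'}=T_{k+k'}+T_{|k-k'|}$ is $1$ if $k=k'$ and $0$ otherwise. Hence $T_k\kappa$ has image $\nu_k$, as required.

Let $i_*$ be the index of $\rho_*$, and put $w:=(\Pi-2i_*)^2$. By (8), $\int w^{-1}d\kappa$ is finite exactly when $\int x^{-2}d\rho_*$ is. Since $\|\rho_i\|=\int T_i\,d\kappa$, there are rational multiples $p_0,p_1$ of Chebyshev polynomials such that $\int p_0\,d\kappa=\zeta$ and $\int p_1\,d\kappa$ is the multiplier of $\theta$.

Compactly supported signed measures are determined by their moments. So all our conditions on $\kappa$, including (8), have the form
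$$\int e_{l,j}\,d\kappa=0\qquad(0\le l<H,\ j\in\mathbb N).$$
For each $l$, the function $e_{l,j}$ is a finite sum of terms $r(j)W(x)S(x)^j$, with $W$ and $S$ rational and pole-free. Choose an integer $K$ exceeding twice the supremum of every $|S|$ on $[-1,1]\times[1,2]$, and set
$$\psi(x,y,\tau):=y\,p_0(x)+\sum_{l=0}^{H-1}\sum_{j\ge0}K^{-j}e_{l,j}(x)\,y^{2(Hj+l)+3}.$$
The series $\sum_jr(j)\xi^j$ is rational, with denominator a power of $1-\xi$. So $\psi$ is rational and has no poles on the stated domain.

The function $\psi\kappa(y)-y$ is odd. It is therefore nonnegative on $[-1,1]$ exactly when it vanishes identically, that is, when all our equations hold with $\zeta=1$. In the same way, $\psi\kappa\ge0$ forces the equations with $\zeta=0$, and hence $\kappa=0$. This proves (i). Parts (ii)–(iv) follow from (4), the standard solutions, and the facts recorded after (7). ∎

If the algorithm ignores $\eta$, we take $\tau=4/3$ and obtain a kernel over $\mathbb Q$.

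## 5. Optimal values and duality gaps of rational programs

**THEOREM 5.1.** *Let $\alpha\ge\beta$ be real numbers.*

(i) *There is a rational program with $V(\mathrm{LPM})=\alpha$ and $V(\mathrm{DLPM})=\beta$ if and only if* (A) *or* (B) *holds.*

(ii) *There is a rational program with $V(\mathrm{LPM})=\alpha$ and $V(\mathrm{MDLPM})=\beta$ if and only if* (B) *holds, or $\alpha$ is upper semicomputable and $-\beta$ is a $\Pi_2$ number.*

*Proof.* **Necessity.** Let $V_k$ be the value of LPM with the additional constraint $\|\mu\|\le k$. By compactness,
$$V_k=\sup_n\ \min_{\mu\ge0,\ \|\mu\|\le k}\Big(\int h\,d\mu+n\max_Y(f-\phi\mu)^+\Big).$$
The minima are computable by discretization, uniformly in $k$ and $n$. Hence each finite $V_k$ is lower semicomputable, and $\alpha=\inf_kV_k$ is a $\Pi_2$ number.

The statement $r<V(\mathrm{DLPM})$ asserts the existence of a continuous function satisfying arithmetical conditions. So the value of DLPM is a $\Sigma^1_1$ number. There are now three cases for (i).

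- If LPM is not rigid, Theorem 3.1 gives (A).
- Suppose DLPM is not rigid. Either its only feasible point is $0$, so that $\beta=0$, or $\beta=V(\mathrm{MDLPM})$ by Theorem 2.3(iii). In the latter case, Theorem 3.1 for the transpose shows that $\beta$ is lower semicomputable. Thus (B) holds.
- If both are rigid, Theorem 2.3(i) gives $\beta=\alpha=V_k$ for large $k$. Again (B) holds.

The same three cases prove necessity in (ii), since $-V(\mathrm{MDLPM})$ is the value of the transpose and hence a $\Pi_2$ number.

For sufficiency, fix integers $A<\beta$ and $B>\alpha$. Put $J(z):=A+(B-A)z_1$ and $p:=Ap_0+(B-A)p_1$.

**Sufficiency of (B).** Write $\alpha=\inf_k\alpha_k$, where $\alpha_k=\sup_nq(k,n)$, and write $\beta=\sup_n\beta_n$. We may assume $q\ge A$. Let $C$ have coordinates $z_0=1$, $z_1$, $\lambda_k$ and $t_k$, all in $[0,1]$, subject to
$$t_k=1-\sum_{j\le k}\lambda_j,\qquad J(z)\ge\beta_n,\qquad J(z)\ge A+\sum_{j\le k}\lambda_j\,(q(j,n_j)-A)$$
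for all $k,n,n_0,\dots,n_k$.

Taking $\lambda=0$ shows that $\min_CJ=\beta$. On $C\cap c_0$ we have $\sum\lambda_k=1$, so $J\ge\alpha$. If $\alpha_k\le B$, then $\lambda_k=1$ and $J=\alpha_k$ give a finitely supported point of $C$. Thus the infimum of $J$ is $\alpha$ on both $C\cap c_0$ and $C\cap\ell^1$.

Apply Proposition 4.1 to $C$, and set
$$\phi(x,y):=w(x)\psi(x,y),\qquad h:=wp,\qquad f(y):=y.$$
As $\mu$ runs through the feasible set, $\kappa=w\mu$ runs through the members of $\mathcal S$ with $\int w^{-1}d\kappa<\infty$. Part (iv) of the proposition gives $V(\mathrm{LPM})=\alpha$.

The factor $w$ has finitely many zeros, so it can be cancelled from the dual constraints. Both duals therefore coincide with those of $\min\{\int p\,d\kappa:\kappa\in\mathcal S\}$. By Proposition 4.1(i),(ii) and Lemma 2.1(i), both have value $\beta$. This proves sufficiency of (B) in (i) and (ii). Transposing this construction supplies the other alternative in (ii).

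**Sufficiency of (A).** Let $\bar\alpha_n$ be a computable sequence of rationals decreasing to $\alpha$. Enumerate the rationals of $(A,B)$ as $r_0,r_1,\dots$. Take uniformly computable nonempty trees $\mathcal T_k$ such that $\mathcal T_k$ has an infinite branch exactly when $r_k<\beta$.

Let $\mathcal B$ be the binary tree consisting of all prefixes of the sequences
$$0^k\,1\,0^{n_1}1\cdots0^{n_j}1\,0^\infty,\qquad k\in\mathbb N,\quad(n_1,\dots,n_j)\in\mathcal T_k.$$
Its branches with infinitely many ones correspond to the infinite branches of the trees $\mathcal T_k$. Also, $0^\infty$ is a branch of $\mathcal B$.

Let $C$ have coordinates $z_0=1$, $z_1$, a coordinate $2^{-|v|}m_v$ for each binary word $v$, and a coordinate $u_n$ for each $n$, all in $[0,1]$. Writing $o(v)$ for the number of ones in $v$, impose
$$\begin{gathered}
m_v=m_{v0}+m_{v1},\qquad m_v=0\ \ (v\notin\mathcal B),\qquad u_n=\sum_{|v|=n}\frac{m_v}{1+o(v)},\\
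J(z)\le\bar\alpha_n,\qquad J(z)\le A+\sum_{k<n}(r_k-A)\,m_{0^k1}+(B-A)\,m_{0^n}.
\end{gathered}\tag{9}$$
The numbers $m_v$ are the cylinder masses of a measure $m$, of total mass at most one, on the branches of $\mathcal B$. The unit mass at $0^\infty$ shows that $\max_CJ=\alpha$.

The coordinates $2^{-|v|}m_v$ always tend to zero. By monotone convergence, $u_n\to0$ exactly when $m$-almost every branch has infinitely many ones. In that case $m_{0^n}\to0$, and $m_{0^k1}=0$ unless $r_k<\beta$. Hence $J\le\beta$ on $C\cap c_0$. Conversely, if $r_k<\beta$, a unit mass on a suitable branch gives a point of $C\cap c_0$ with $J=r_k$. So $\sup_{C\cap c_0}J=\beta$.

Apply Proposition 4.1 to $C$, and set
$$\phi(x,y):=-\psi(y,x),\qquad h(x):=-x,\qquad f:=p.\tag{10}$$
The feasible set of MDLPM is $\mathcal S$. By Proposition 4.1(i),(ii) and Lemma 2.1(ii), we have $V(\mathrm{LPM})=\max_CJ=\alpha$. By Proposition 4.1(iii), $V(\mathrm{DLPM})=\beta$. ∎

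**THEOREM 5.2.** (i) *The set of rational programs with $V(\mathrm{LPM})=V(\mathrm{DLPM})$ is $\Sigma^1_1$-complete. Hardness holds even when $V(\mathrm{LPM})=1$, $V(\mathrm{DLPM})\in\{0,1\}$, and $\phi\bar\mu>0$ on $Y$ for some $\bar\mu\ge0$.*

(ii) *There are $\phi\in\mathbb Q(x,y,\tau)$, without poles on $[-1,1]^2\times[1,2]$, and polynomials $h,f$ over $\mathbb Q$, such that the parameters $\tau\in[1,2]$ with no duality gap form a non-Borel set.*

*Proof.* There is no gap exactly when, for all rationals $r<r'$, either $V(\mathrm{LPM})<r'$ or $V(\mathrm{DLPM})>r$. Each alternative asserts the existence of a feasible point with a given cost bound. So the set in (i) is $\Sigma^1_1$.

Given a nonempty tree $\mathcal T$, use (9) with $A=0$, $B=r_k=\bar\alpha_n=1$ and $\mathcal T_k=\mathcal T$. Then $\max_CJ=1$. The supremum of $J$ on $C\cap c_0$ is $1$ if $\mathcal T$ has an infinite branch, and $0$ otherwise. The program (10) has these two values, and Lemma 2.1(ii) supplies $\bar\mu$.

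The construction is effective. There is a computable sequence of trees for which having an infinite branch is $\Sigma^1_1$-complete [14, Chapter 16]. This proves (i).

For (ii), let $\eta$ code a subset of $\mathbb N^{<\mathbb N}$. Let $\mathcal T$ consist of the empty sequence and all sequences whose nonempty prefixes lie in that subset. A single algorithm lists (9) with access to $\eta$, so Proposition 4.1 gives a single family (10). At $\tau(\eta)$ there is no gap exactly when $\mathcal T$ has an infinite branch. The set of such $\eta$ is not Borel [9, Theorem 27.1], and $\tau(\cdot)$ is continuous. ∎

In these hard instances DLPM has a nonzero feasible point, and all hypotheses of Corollary 2.4 hold except $\phi^*g\not\equiv h$. Removing that one hypothesis thus turns a guaranteed zero gap into a $\Sigma^1_1$-complete question. The same instances satisfy the strict feasibility assumption of [16, Theorems 3.6 and 3.7].

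Theorem 5.2 depends on the continuity of the dual variable. Theorem 5.1(ii) describes the values that occur when measures are allowed instead.

**COROLLARY 5.3.** *A real number is the common value of LPM and DLPM for some rational program if and only if it is upper or lower semicomputable.*

*Proof.* Take $\alpha=\beta$ in Theorem 5.1. Upper semicomputable numbers are $\Sigma^1_1$ numbers, and lower semicomputable numbers are $\Pi_2$ numbers. ∎

## 6. Examples

**EXAMPLE 6.1.** Let $\phi=(1+y)x-x^2$, $h=x$ and $f=-(1+y)$. The constraint at $y=-1$ forces $\mu$ to be a multiple of $\delta_0$, so $V(\mathrm{LPM})=0$. The dual constraint near $x=0$ forces $\int(1+y)g\,dy=1$, so $V(\mathrm{DLPM})=-1$. The reduction is $X_0=\{0\}$ and $q=1+y$. The functional $\Lambda=0$ solves the exact dual of Theorem 2.3(ii).

**EXAMPLE 6.2.** Let $W_e$ be the $e$th recursively enumerable set, and put $\alpha:=\sum_{W_e\text{ infinite}}4^{-e}$. Then
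$$\alpha=\inf_k\Big(4^{-k}+\sum_{e\le k,\ |W_e|\ge k}4^{-e}\Big),$$
so $\alpha$ is a $\Pi_2$ number. Its base-four digits describe a $\Pi^0_2$-complete set, so $\alpha$ is not the limit of a computable sequence.

By Theorem 5.1, some rational program has values $(\alpha,0)$. No algorithm produces numbers converging to its primal value, however slowly. In particular, no redesign of the cutting plane method yields convergence for all rational programs without a hypothesis such as the boundedness assumption in [16, Theorem 3.3].

**EXAMPLE 6.3.** Let $I\subseteq\mathbb N$ be $\Sigma^1_1$-complete, and put $\beta:=\sum_{e\in I}4^{-e}$. A rational is below $\beta$ exactly when it is below some finite subsum, so $\beta$ is a $\Sigma^1_1$ number. Hence some rational program has primal value $2$ and dual value $\beta$, which is not an arithmetical number.

**EXAMPLE 6.4.** Take the direct sum of the last two programs. Now $X$ and $Y$ each consist of two disjoint intervals, and the kernel is zero on the off-diagonal blocks. The values are $(\alpha+2,\beta)$, which satisfy neither (A) nor (B). The dichotomy in Theorem 5.1 therefore depends on analytic continuation over a single interval.
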